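\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}
\title{A short derivation of information criteria\\ for non-normalized models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-normalized models fitted by noise contrastive estimation (NCE) or score matching can be compared by the information criteria of Matsuda, Uehara and Hyv\"arinen.
The bias formulas behind these criteria were derived from the asymptotic theory of M-estimation for stratified samples and a computation of covariance matrices.
We give a short self-contained proof, in which the only probabilistic limit theorems are the classical law of large numbers and central limit theorem.
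The general formula comes from writing the loss in an exact quadratic form on the whole parameter space.
The formula for well-specified NCE comes from one orthogonal projection.
We also show that the exact bias converges under a second moment condition, and may diverge without it.
\end{abstract}

\section{Introduction}
A statistical model is called non-normalized when it is specified by a function $\widetilde p(x\mid\theta)$ that is only proportional to its density:
\[
p(x\mid\theta)=\frac{\widetilde p(x\mid\theta)}{Z(\theta)},\qquad Z(\theta)=\int\widetilde p(x\mid\theta)\,{\rm d}x .
\]
Score matching \citep{SM} and noise contrastive estimation \citep[NCE;][]{GH} fit such a model without evaluating $Z(\theta)$.
To choose among the fitted models, \cite{MUH} introduced the criteria NCIC and SMIC, which are counterparts of those of \cite{Akaike} and \cite{Takeuchi}.
Their main result, stated as Lemmas 2--4 of their paper, is that the minimized objective has asymptotic bias $-\tr(IJ^{-1})$, and that this trace has a closed form for well-specified NCE.

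The only proof known to us is the original one, which follows the usual derivation of Takeuchi's criterion \citep{KK}.
It takes consistency, asymptotic normality and the convergence of the sample information matrices from \cite{Wooldridge}, and substitutes them into two Taylor expansions.
It then obtains the closed form by writing out $I$ and $J$ as integrals.
The asymptotic theory of NCE in \cite{RC} also proves consistency first and normality afterwards.

In this note, we replace this chain by two observations.
First, the loss can be written as a quadratic with a continuously varying coefficient matrix on the \emph{whole} parameter space.
One inequality then gives the root-$N$ rate, and completing the square gives both halves of the bias.
No preliminary limit theorem for the estimator, no estimating equation and no third derivative is needed.
Second, for well-specified NCE, the difference between the number of parameters and the trace is the squared length of the projection of the standardized data/noise label onto the span of the scores.
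This projection is just the rescaled classification residual, so $I$ never has to be computed.

The tools have a long history.
Completing the square is the comparison argument of \citet[Chapter VII]{Pollard} and \citet[Theorem 5.23]{vV}, who assume consistency; \cite{HP} avoid that assumption for convex losses.
Our Lemma~\ref{lem_ulln} is the uniform law of \cite{Jennrich}, and Lemma~\ref{lem_quad} is a variant of Hadamard's lemma.
Both are proved below.
The trace penalty for general losses appears in \cite{Murata}.
The fact that $J-I$ has rank one goes back to \cite{PP} for case-control studies and appears in \cite{GH} for NCE.

Section 2 puts the two estimators in a common notation.
Section 3 states and proves the theorem.
Section 4, which is not needed for that proof, studies the exact bias.
Section 5 concludes.

\section{Noise contrastive estimation and score matching}
In this section, we recall the two objective functions.
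The data $x^{(1)},\dots,x^{(N)}$ are i.i.d.\ from a density $q$, which need not belong to the model.

\subsection{Noise contrastive estimation (NCE)}
NCE uses the parameter $\xi=(\theta,c)\in\mathbb R^m$ and the model $\log p(x\mid\xi)=\log\widetilde p(x\mid\theta)+c$.
Independently of the data, $M$ i.i.d.\ noise points are drawn from a density $n$ whose support contains that of the model.
Give the data the label $l=1$ and the noise the label $l=0$, and write $w=(z,l)$ for a labelled point.
The loss is that of logistic regression:\footnote{At a noise point outside the support of the model, the loss and its derivatives are zero.}
\begin{equation}\label{loss}
\rho(w,\xi)=\log(1+e^{u})-lu,\qquad u=u(z,\xi)=\log\frac{Np(z\mid\xi)}{Mn(z)} .
\end{equation}

Put $T=N+M$ and $\alpha=N/T$.
Let $\hat Pf$ be the average of $f$ over the $T$ labelled points, and let $Pf=\E(\hat Pf)$.
Thus, under $P$, the label is Bernoulli$(\alpha)$, and $z$ has density $q$ given $l=1$ and density $n$ given $l=0$.
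The objective $\hat d$ and the discrepancy $d$ are given by
\begin{equation}\label{ddef}
N\hat d(\xi)=T\hat P\rho(\cdot,\xi),\qquad Nd(\xi)=TP\rho(\cdot,\xi).
\end{equation}

\subsection{Score matching}
Score matching has the form \eqref{ddef} with $M=0$, $\alpha=1$, $\xi=\theta\in\mathbb R^m$ and
\[
\rho(x,\theta)=\sum_i\left[2\frac{\partial^2}{\partial x_i^2}\log\widetilde p(x\mid\theta)+\left\{\frac{\partial}{\partial x_i}\log\widetilde p(x\mid\theta)\right\}^2\right].
\]
The proof never uses this formula, so it also covers score matching for non-negative data.

\section{Information criteria for NCE and score matching}
In this section, we treat NCIC and SMIC together.

\subsection{Setting and assumptions}
Let $\hat\xi$ be a measurable minimizer of $\hat d$ over the parameter space $\Xi$.
Derivatives are taken in $\xi$, the symbol $|\cdot|$ is the Euclidean or operator norm, and $C$ is a constant that may change from line to line.
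We assume the following.
\begin{itemize}
\item[(A1)] $\Xi$ is compact, and $d$ has a unique minimizer $\xi^*$, which is an interior point.
\item[(A2)] $\rho(w,\cdot)$ is continuous on $\Xi$ and $C^2$ in its interior, and $|\rho|,|\nabla^2\rho|\le B(w)$ with $PB<\infty$.
\item[(A3)] $\psi=\nabla\rho(\cdot,\xi^*)$ satisfies $P|\psi|^2<\infty$, and $J=P\nabla^2\rho(\cdot,\xi^*)$ is nonsingular.
\end{itemize}
Conditions (A2) and (A3) follow from (N1)--(N5), or from (S1)--(S4), of \cite{MUH}.
Condition (A1) makes the setting of their proof explicit.
For NCE they take $\theta$ in a compact set, their bound on $|\rho|$ forces $c$ to be bounded, and they treat $\xi^*$ as the only minimizer and as an interior stationary point.
For score matching they refer to the same argument.\footnote{Compactness is not listed in (S1)--(S4), but it cannot simply be omitted. Consider ${\rm N}(\mu(\theta),{\rm Id})$ on $\mathbb R^2$, where the curve $\mu$ returns to the true mean at a right angle as $\theta\to\infty$. The returning branch changes the limit law.}

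We let $N\to\infty$ and, for NCE, $M/N\to\nu\in(0,\infty)$, so that $\alpha$ has a limit $\alpha_0$.
If $M/N$ is not constant, then $\rho$, $P$ and $\xi^*$ vary with $\alpha$.
The original notation suppresses this and uses the same moments at finite $N$ and in the limit.
Accordingly, we understand the conditions to hold along the sequence and at $\alpha_0$, with a common $B$ and with $P|\psi|^2$ converging to its value at $\alpha_0$.
A subscript $0$ marks values at $\alpha_0$.

Define the within-sample covariance
\[
I=\E_P\{{\rm Cov}(\psi\mid l)\}=\alpha\,{\rm Cov}_q(\psi)+(1-\alpha)\,{\rm Cov}_n(\psi),
\]
and let $\hat I,\hat J$ be $I,J$ with $(P,\xi^*)$ replaced by $(\hat P,\hat\xi)$.
For NCE, also put
\[
b(z,\xi)=\frac{p(z\mid\xi)\,n(z)}{\{\alpha p(z\mid\xi)+(1-\alpha)n(z)\}^2}\le\frac1{4\alpha(1-\alpha)} .
\]
The criteria are\footnote{The original $\hat I$ in SMIC is not centred. This makes no difference when $\hat\xi$ is an interior point.}
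\[
{\rm NCIC}_1\text{ or }{\rm SMIC}=N\hat d(\hat\xi)+\tr(\hat I\hat J^{-1}),\qquad
{\rm NCIC}_2=N\hat d(\hat\xi)+m-\hat Pb(\cdot,\hat\xi).
\]
They correct the error $\hat d(\hat\xi)-d(\hat\xi)=D_1+D_2+D_3$, where
\[
D_1=\hat d(\hat\xi)-\hat d(\xi^*),\qquad D_2=\hat d(\xi^*)-d(\xi^*),\qquad D_3=d(\xi^*)-d(\hat\xi).
\]

\begin{Theorem}[\citealp{MUH}]\label{thm}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] $\E(D_2)=0$, and $ND_1$ and $ND_3$ converge jointly in distribution to the same variable $-\frac12s^\top J_0s$, where $s\sim{\rm N}(0,J_0^{-1}I_0J_0^{-1})$.
In particular, the limit of $N(D_1+D_3)$ has mean $-\tr(I_0J_0^{-1})$.
\item[(b)] For NCE with $q=p(\cdot\mid\xi^*)$, we have $\tr(IJ^{-1})=m-\E_r\{b(z,\xi^*)\}$, where $r=\alpha q+(1-\alpha)n$.
\item[(c)] $\hat I\pto I_0$ and $\hat J\pto J_0$. For NCE, $\hat Pb(\cdot,\hat\xi)-Pb(\cdot,\xi^*)\pto0$.
\end{itemize}
\end{Theorem}

This is the sense in which the criteria are approximately unbiased.
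We write the proof for constant $\alpha$, and check in Section~\ref{sec_ratio} that it applies when $\alpha$ varies.

\subsection{Bias evaluation}
We begin with two elementary facts.

\begin{Lemma}\label{lem_ulln}
Let $f(w,v)$ be scalar or matrix valued, continuous in $v$ on a compact set, and dominated by an integrable function of $w$.
Then $\sup_v|(\hat P-P)f(\cdot,v)|\pto0$.
\end{Lemma}
\begin{proof}
Let $\omega(w)=\sup_{|v-v'|\le\gamma}|f(w,v)-f(w,v')|$, and take a finite $\gamma$-net $\{v_j\}$. Then
\begin{equation}\label{net}
\sup_v|(\hat P-P)f(\cdot,v)|\le2P\omega+S,\qquad S=|(\hat P-P)\omega|+\sum_j|(\hat P-P)f(\cdot,v_j)| .
\end{equation}
By dominated convergence, $P\omega\to0$ as $\gamma\to0$.
For fixed $\gamma$, the law of large numbers in each sample gives $S\pto0$.
\end{proof}

\begin{Lemma}\label{lem_quad}
Write $h=\xi-\xi^*$. For all $\xi\in\Xi$,
\begin{equation}\label{quad}
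\rho(w,\xi)-\rho(w,\xi^*)=\psi(w)^\top h+\tfrac12h^\top H(w,\xi)h,
\end{equation}
where $H$ is continuous in $\xi$, $H(w,\xi^*)=\nabla^2\rho(w,\xi^*)$ and $|H|\le CB$.
\end{Lemma}
\begin{proof}
Put $H=\nabla^2\rho(w,\xi^*)+R\cdot{\rm Id}$, where the scalar $R$ is defined by \eqref{quad} for $h\ne0$, and $R=0$ for $h=0$.
Fix a ball $|h|\le\delta$ in the interior of $\Xi$.
In this ball, Taylor's theorem gives
\[
|R|\le\max_{0\le t\le1}|\nabla^2\rho(w,\xi^*+th)-\nabla^2\rho(w,\xi^*)|,
\]
which is at most $2B$ and tends to zero with $h$.
Taking $h$ of length $\delta$ and parallel to $\psi$ in \eqref{quad} shows that $|\psi|\le CB$.
Solving \eqref{quad} for $R$ now gives $|R|\le CB$ outside the ball as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
Since $\E\hat P=P$, we have $\E(D_2)=0$.
Let $\Delta(\xi)$ and $\hat\Delta(\xi)$ be the averages of \eqref{quad} under $P$ and $\hat P$, so that $ND_1=T\hat\Delta(\hat\xi)$ and $ND_3=-T\Delta(\hat\xi)$.
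The matrix $PH$ is continuous in $\xi$ and equals $J$ at $\xi^*$.
Hence $\Delta\ge0$ forces $P\psi=0$ and makes the nonsingular matrix $J$ positive definite.
With $g=\hat P\psi=(\hat P-P)\psi$, we therefore have exactly
\begin{equation}\label{two}
\Delta=\tfrac12h^\top(PH)h,\qquad \hat\Delta=g^\top h+\tfrac12h^\top(\hat PH)h .
\end{equation}
The central limit theorem in each sample and Lemma~\ref{lem_ulln} give
\[
\sqrt T\,g\dto{\rm N}(0,I_0),\qquad \varepsilon=\sup_\xi|\hat PH-PH|\pto0 .
\]

The ratio $\Delta/|h|^2$ is bounded below by some $\kappa>0$: near $\xi^*$ because $J$ is positive definite, and elsewhere by (A1).
At $\hat h=\hat\xi-\xi^*$ we get $0\ge\hat\Delta(\hat\xi)\ge(\kappa-\varepsilon/2)|\hat h|^2-|g||\hat h|$, so
\begin{equation}\label{rate}
(2\kappa-\varepsilon)|\hat h|\le2|g| .
\end{equation}
Thus $\hat h=O_p(T^{-1/2})$.
The same is true of $\tilde h=-J^{-1}g$, and $\xi^*+\tilde h\in\Xi$ with probability tending to one.
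At both $h=\hat h$ and $h=\tilde h$, the matrices in \eqref{two} are $J+o_p(1)$, and completing the square gives
\[
\hat\Delta=\tfrac12(h-\tilde h)^\top J(h-\tilde h)-\tfrac12\tilde h^\top J\tilde h+o_p(T^{-1}).
\]
The value at $\hat h$ does not exceed the value at $\tilde h$, so $\hat h-\tilde h=o_p(T^{-1/2})$.
Consequently, $T\hat\Delta(\hat\xi)$ and $-T\Delta(\hat\xi)$ are both $-\frac T2\tilde h^\top J\tilde h+o_p(1)$.
Since $\sqrt T\,\tilde h\dto s$, the claim follows.
\end{proof}

Asymptotic normality, $\sqrt{N+M}\,(\hat\xi-\xi^*)\dto s$, is a by-product.
Lemma~1 of \cite{MUH} has $\sqrt N$ here, and their Lemma~2 is proved with $J$ in place of the Hessian $(T/N)J$ of $d$.
The two factors cancel, so their bias formula is unaffected.

\subsection{The well-specified case}
Next, we read the trace as a length in $L^2(P)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

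\begin{proof}[Proof of Theorem~\ref{thm}(b)]
Evaluate everything at $\xi^*$, and let $\eta=e^u/(1+e^u)=\alpha q/r$.
By Bayes' rule, $l$ is Bernoulli$(\eta)$ given $z$.
From \eqref{loss},
\[
\psi=-(l-\eta)\nabla u,\qquad \nabla^2\rho=\eta(1-\eta)\nabla u\nabla u^\top-(l-\eta)\nabla^2u .
\]
Conditioning on $z$ gives $\E(\psi\mid z)=0$ and $J=P\psi\psi^\top$.
So the entries $\varphi_i$ of $J^{-1/2}\psi$ are an orthonormal basis of the span $V$ of the entries of $\psi$.
The unit vector $\lambda=(l-\alpha)/\sqrt{\alpha(1-\alpha)}$ spans the centred functions of $l$, so $\E(\varphi_i\mid l)=\langle\varphi_i,\lambda\rangle\lambda$.
With $\Pi$ the orthogonal projection onto $V$,
\[
\tr(IJ^{-1})=\sum_{i=1}^m\E\,{\rm Var}(\varphi_i\mid l)=\sum_{i=1}^m\left(1-\langle\varphi_i,\lambda\rangle^2\right)=m-\|\Pi\lambda\|^2 .
\]
Now write $l-\alpha=(l-\eta)+(\eta-\alpha)$.
The first term lies in $V$, because $\partial u/\partial c=1$.
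The second is orthogonal to $V$, because it is a function of $z$.
Therefore
\[
\|\Pi\lambda\|^2=\frac{\|l-\eta\|^2}{\alpha(1-\alpha)}=\E_r\left\{\frac{\eta(1-\eta)}{\alpha(1-\alpha)}\right\}=\E_r\{b(z,\xi^*)\}.\qedhere
\]
\end{proof}

The parameter $c$ was used only to put $l-\eta$ in $V$.
The proof thus also covers regular mixtures $\sum_ke^{c_k}\widetilde p(x\mid\theta_k)$, for which $\sum_k\partial u/\partial c_k=1$.

\subsection{Estimation of the bias}
The sample versions of the penalties are handled by the rate in \eqref{rate}.

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
We may assume $|\hat h|\le\delta$.
On this ball, Lemma~\ref{lem_ulln} applies to $\nabla^2\rho$ and to $b$, whose means are continuous in $\xi$.
As $\hat h\pto0$, this settles $\hat J$ and $\hat Pb$.
The largest sample value of $B$ is $o_p(T)$, because $TP(B>\gamma T)\to0$ for every $\gamma>0$.
Hence
\[
\hat P|\nabla\rho(\cdot,\hat\xi)-\psi|^2\le|\hat h|^2\,\hat PB^2\le|\hat h|^2\,o_p(T)\,\hat PB=o_p(1).
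\]
By the Cauchy--Schwarz inequality, replacing $\nabla\rho(\cdot,\hat\xi)$ by $\psi$ changes $\hat I$ by $o_p(1)$.
The law of large numbers in each sample then gives $\hat I\pto I_0$.
\end{proof}

\subsection{Varying ratio of sample sizes}\label{sec_ratio}
Suppose now that $\alpha$ varies.
Its values, together with $\alpha_0$, form a compact set $A\subset(0,1)$.
Part (b) concerns one $\alpha$ at a time.
Lemma~\ref{lem_ulln} is unchanged, since its proof treats each sample separately.

By \eqref{loss}, $\rho$ and its first two derivatives are jointly continuous in $(\xi,\alpha)$.
So is $P\rho$, and therefore its unique minimizer $\xi^*$ on the compact set $\Xi$ is continuous in $\alpha$.
Thus one $\delta$ serves for all $\alpha\in A$, and the proof of Lemma~\ref{lem_quad} shows that $H$ is continuous on $\Xi\times A$.
It follows that one $\kappa$ serves for all $\alpha$, and that Lemma~\ref{lem_ulln} applies with $\alpha$ included in $v$.

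It remains to replace $\psi$ by the fixed function $\psi_0$ in the limit theorems for $g$ and $\hat I$.
We have $\psi\to\psi_0$ pointwise, $P|\psi|^2\to P_0|\psi_0|^2$, and ${\rm d}P/{\rm d}P_0\to1$ uniformly.
Fatou's lemma for $2|\psi|^2+2|\psi_0|^2-|\psi-\psi_0|^2\ge0$ then gives $P|\psi-\psi_0|^2\to0$.
This quantity bounds the means of both $T|(\hat P-P)(\psi-\psi_0)|^2$ and $\hat P|\psi-\psi_0|^2$, which justifies the replacement.
The proof of Theorem~\ref{thm} is complete.

\section{Extension to the exact bias}
Theorem~\ref{thm}(a), like the original result, concerns the mean of a limit law.
In this section, we consider the exact bias $\beta_N=N\E\{\hat d(\hat\xi)-d(\hat\xi)\}$.
Limits of such expectations are usually obtained from separate moment bounds for the estimator \citep[e.g.,][]{CI,MS}.
Here \eqref{rate} suffices, because it holds for every sample.

\begin{Proposition}
If also $PB^2<\infty$, then $\beta_N\to-\tr(I_0J_0^{-1})$.
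For well-specified NCE, it follows that $\E({\rm NCIC}_2)-N\E\{d(\hat\xi)\}\to0$.
\end{Proposition}
\begin{proof}
Apply \eqref{net} to $H$, with $\gamma$ fixed so that $\varepsilon\le\kappa+S$.
Since $\hat h$ is bounded, \eqref{rate} gives $|\hat h|\le C(|g|+S)$.
By \eqref{two},
\[
0\le-N(D_1+D_3)\le T\left(|g||\hat h|+\tfrac12\varepsilon|\hat h|^2\right)\le CT(|g|^2+S^2).
\]
The right side is at most a constant times a finite sum of terms $T\{(\hat P-P)f\}^2$, where $f$ is $\omega$, an entry of $\psi$, or an entry of some $H(\cdot,v_j)$.
Each term converges in distribution, and its mean converges to the mean of the limit.
Nonnegative sequences with these two properties are uniformly integrable \citep[Theorem 3.6]{Billingsley}.
Hence we may take expectations in Theorem~\ref{thm}(a).
The last claim follows from parts (b) and (c), since $b$ is bounded.
\end{proof}

We make no claim about the mean of $\tr(\hat I\hat J^{-1})$, as $\hat J$ may be singular.

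The original conditions alone do not make $\beta_N$ converge, even for a well-specified model.
Let $q={\rm N}(0,1)$ and $a(x)=\sin(e^{x^2/3})$, and apply score matching to
\[
\log\widetilde p(x\mid\theta)=-\frac{x^2}2+\theta x+\theta^2\int_0^xa(y)\,{\rm d}y,\qquad|\theta|\le\frac12 .
\]
The loss $\rho=2(\theta^2a'-1)+(\theta+\theta^2a-x)^2$ is a polynomial in $\theta$ with integrable coefficients.
Integration by parts gives $\Delta(\theta)=\theta^2\E(1+\theta a)^2\ge\theta^2/4$.
So $\theta^*=0$, $\psi=-2x$ and $J=2$, and both (A1)--(A3) and (S1)--(S4) hold.

Let $X=\rho(x,\frac12)-\rho(x,0)=\frac12a'(x)+O(1+|x|)$, with sample values $X_t$, and put $\mu=\E|X|$.
The $N$ events
\[
\Big\{X_t<-3\mu N,\ \sum_{j\ne t}|X_j|\le2\mu N\Big\}
\]
are disjoint, and on each of them $ND_1\le\sum_jX_j<-\mu N$.
Since $D_1,D_3\le0$, independence and Markov's inequality give
\[
\beta_N\le-\tfrac12\mu N^2\Pr(X<-3\mu N).
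\]
If $\beta_N$ were bounded, the negative part of $X$, and hence that of $a'$, would have a finite moment of order $3/2$.
This is false, because $\int_0^\infty x^{3/2}\{\cos(e^{x^2/3})\}_-^{3/2}\,{\rm d}x=\infty$.

\section{Conclusion}
The bias formulas for NCIC and SMIC follow from the identity \eqref{quad} and the inequality \eqref{rate}, and the penalty of ${\rm NCIC}_2$ follows from projecting the label onto the scores.
With a square-integrable bound $B$, the same inequality controls the exact bias.
The argument needs a twice differentiable loss and a nonsingular $J$.
Non-smooth models and singular mixtures, which the original theorem also excludes, would need a different treatment.

\end{document}
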